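# Approximation Meets Exact Compilation: How Much Error Can a Boolean Tensor Train Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains entered the knowledge compilation map as exact representations whose cores have entries in $\{-1,0,1\}$. Numerical methods, however, produce trains that have real entries and only approximate their target. In this study, we ask how much error a train can have before it becomes a different language. We show that the critical entrywise error for rank $r$ is $r^{-1/2}$, up to a factor $O(\sqrt{\log r})$. If every entry of a real train is within $c/\sqrt{r\log 2r}$ of a Boolean function, for an absolute constant $c>0$, then that function has an exact $\{-1,0,1\}$ train of rank $O(r\log^2 2r)$. For rational input satisfying this promise, the exact train can be found in deterministic polynomial time. These bounds on error and rank do not depend on the number of variables or on a condition number. If error $\omega(r^{-1/2})$ is allowed, approximate trains are superpolynomially more succinct than exact ones, and consistency is intractable under the Exponential Time Hypothesis. At error $r^{-1/2+\delta}$, for fixed $\delta>0$, the separation is exponential and consistency is NP-hard.

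## Introduction

Knowledge compilation converts a Boolean function into a form on which queries can be answered quickly. The knowledge compilation map (Darwiche and Marquis 2002) compares such forms by their size and by the operations they support. Onaka et al. (2025) added tensor trains to this map. They proved that the resulting language, $\mathrm{TT}_<$, is more succinct than $\mathrm{OBDD}_<$ and supports the same polynomial-time (polytime) operations.

Their language has two restrictions: a train must equal the Boolean function exactly, and its cores must be *ternary*, that is, have entries in $\{-1,0,1\}$. Tensor decomposition in numerical work has neither restriction. Its cores are real, and its ranks are kept small by accepting some error. As long as each entry is off by less than $1/2$, the train still determines the function. It is therefore natural to ask: **how accurate must a tensor train be to remain a compiled form of the function?**

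Small entrywise error does not obviously help. If a train on $n$ variables has error $\varepsilon$, the sum of its entries can miss the model count by $\varepsilon 2^n$. Rounding the cores need not work either, because an exact train of the same shape may not exist.

Our answer has two parts. First, a train of rank $r$ with error at most a small constant times $1/\sqrt{r\log 2r}$ can be replaced by an exact ternary train of rank $O(r\log^2 2r)$. The replacement takes polytime when the input is rational. Thus exact model counting, equivalence checking and all other polytime operations of $\mathrm{TT}_<$ are available from the approximation alone. The special case of zero error shows that the ternary restriction costs at most a logarithmic factor in rank. Second, the exponent $1/2$ is optimal. Error $\omega(r^{-1/2})$ gives a strictly more succinct language, whose consistency query is intractable under the Exponential Time Hypothesis (ETH). A gap of order $\sqrt{\log r}$ remains between the two regimes.

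## Related Works

Vilmart (2026) gave a normal form for tensor trains over arbitrary fields. De Colnet and Szeider (2026) gave canonical forms, minimization and a test for being Boolean for tree tensor networks over $\mathbb Q$. Both works assume exact input, and their normal forms are not required to be ternary. Polytime conversion of integer-valued weighted automata to integer weights is also known (Buna-Marginean et al. 2024). We need the stronger conclusion that the weights are bounded by one.

Badreddine et al. (2026) use approximate trains for compilation and bound the resulting additive error in weighted model counts. Savostyanov (2014) bounds the error amplification of cross interpolation by a factor that depends on the number of modes and on conditioning. We use the fact that the target is Boolean to remove the error entirely.

The closest complexity result is due to Agrawal and Thierauf (2001). They showed that satisfiability of bounded-error probabilistic OBDDs is NP-complete, and that it is in P when the error is at most about the reciprocal of the width. The acceptance probability of a layered probabilistic OBDD of width $r$ is a nonnegative train of rank at most $r$. Our algorithm allows signed cores, tolerates nearly the square root of their error bound, and recovers an exact representation.

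Alon (2009) proved rank lower bounds for entrywise perturbations of the identity matrix, and Milo (2026) extended them to triangular matrices. Our Lemma 1 covers every 0/1 matrix, although only for small error. It compares a determinant with singular values. Anderson, Bakshi and Hopkins (2026) make this comparison for a minor of order $r+1$, which gives an exponentially small bound on the error. We use a minor of order $r\log r$.

Several other ingredients are standard. Lemma 3 is the learning algorithm of Beimel et al. (2000), adapted to trains. Lemma 4 uses the determinant-doubling method for barycentric spanners (Awerbuch and Kleinberg 2008). Our lower bounds combine polynomial fingerprinting, as in small-bias spaces (Alon et al. 1992), with the known hardness of linear codes for rectangle covers (Ďuriš et al. 2004; Mengel 2016).

## Preliminaries

All logarithms are to base 2. Unless stated otherwise, the variable order is $x_1<\dots<x_n$.

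**Tensor train.** A train $T$ consists of cores $A_1,\dots,A_n$. Core $A_i$ is a pair of $r_i\times r_{i+1}$ matrices $A_i(0),A_i(1)$, where $r_1=r_{n+1}=1$, and
$$T(a)=A_1(a_1)\cdots A_n(a_n)\qquad(a\in\{0,1\}^n).$$
Its *rank* is $\max_i r_i$. Given rational trains of ranks $r$ and $s$, we can construct in polytime their sum or difference, with rank at most $r+s$, and their entrywise product $\circ$, with rank at most $rs$ (Oseledets 2011).

Onaka et al. also allow a train to skip variables. Our algorithms then act on the variables that occur. Our lower bounds are unaffected, because inserting identity cores preserves the rank.

**Unfoldings.** The $i$-th *unfolding* of $g:\{0,1\}^n\to\mathbb R$ is the matrix with entries $g(py)$, indexed by prefixes $p\in\{0,1\}^i$ and suffixes $y\in\{0,1\}^{n-i}$. We write $g[P,S]$ for its submatrix with rows $P$ and columns $S$, and $\rho(g)$ for the largest rank of an unfolding. For any train equal to $g$, the $i$-th unfolding has rank at most $r_{i+1}$. For $g\neq0$, the least rank of a real train equal to $g$ is $\rho(g)$ (Oseledets 2011).

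**Knowledge compilation map.** The language $\mathrm{TT}_<$ consists of the ternary trains in order $<$ that equal a Boolean function. A language $L_1$ is *at least as succinct* as $L_2$ if every member of $L_2$ has an equivalent member of $L_1$ of polynomially bounded size. It is *more succinct* if, in addition, the converse fails. The queries CO and CT ask whether a model exists and how many models there are.

**Definition 1.** Let $\varepsilon:\mathbb N\to[0,1/3]$ be nonincreasing. A rational train $T$ of rank $r$ in order $<$ *represents* a Boolean function $f$ in $\mathrm{TT}^{\varepsilon}_<$ if
$$|T(a)-f(a)|\le\varepsilon(r)\quad\text{for every }a\in\{0,1\}^n.$$
Its size is the total bit length of its cores.

The accuracy is a promise on the input, like determinism in d-DNNF. We can evaluate $f(a)$ by rounding $T(a)$. Clearly, $\mathrm{TT}_<\subseteq\mathrm{TT}^\varepsilon_<$.

For instance, let $f$ test equality of the first $k$ bits and the last $k$ bits, where $k\ge2$. The middle unfolding of $f$ is the identity, so $\rho(f)=2^k$. Subtracting $2^{-k}$ from every entry gives a train of rank $2^k-1$. Hence even an error of about $1/r$ can hide part of the exact rank.

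## Main Results

Define
$$\varepsilon_0(r)=\frac{1}{8\sqrt{r\lceil\log 2r\rceil}}.$$

**Theorem 1.** Let $f$ be a Boolean function, and let $T$ be a real train of rank $r$ with $|T(a)-f(a)|\le\varepsilon_0(r)$ for every $a$. Put $R=\max\{1,\rho(f)\}$.

1. $R<8r\lceil\log 2r\rceil$.
2. The function $f$ has a $\mathrm{TT}_<$ representation, in the same order, of rank at most $4R\log 2R=O(r\log^2 2r)$.
3. If $T$ is rational, a deterministic algorithm computes such a representation in time polynomial in the size of $T$.

The translation in part 3 carries over the operations established by Onaka et al. (2025, Theorem 2).

**Corollary 1.** If $\varepsilon\le\varepsilon_0$, then $\mathrm{TT}^\varepsilon_<$ and $\mathrm{TT}_<$ translate into each other in polytime. They are equally succinct and support the same polytime queries and transformations. These include exact model counting and, for a common variable order, equivalence, entailment and bounded conjunction.

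The case of zero error concerns the ternary restriction alone.

**Corollary 2.** If a Boolean function has an exact real train of rank $r$, then it has an exact ternary train of rank at most $4r\log 2r$. Every $\mathrm{TT}_<$ representation can be compressed in polytime to one whose rank is within a factor $4\log 2R$ of the minimum for that order.

The next two theorems show that $\varepsilon_0$ cannot be raised by much.

**Theorem 2.** Suppose that $\varepsilon(r)\sqrt r\to\infty$. For every sufficiently large power of four $r$, there is a Boolean function with the following properties, where $K=\lfloor\varepsilon(r)\sqrt r\rfloor$.

1. It has a $\mathrm{TT}^\varepsilon_<$ representation of rank at most $r$ and size $r^{O(1)}$.
2. Every exact real train for it, in any variable order, has rank at least $r^{K/6}$, and every DNNF for it has size $\Omega(r^{K/6})$.

In particular, $\mathrm{TT}^\varepsilon_<$ is more succinct than $\mathrm{TT}_<$.

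**Theorem 3.** If $\varepsilon(r)\ge r^{-1/2+\delta}$ for some fixed $\delta>0$ and all large $r$, then CO on $\mathrm{TT}^\varepsilon_<$ is NP-hard and CT is #P-hard. If only $\varepsilon(r)\sqrt r\to\infty$ is assumed, then CO is not in polytime unless ETH fails.

Table 1 summarizes the results.

| Permitted error $\varepsilon(r)$ | Rank needed by an exact ternary train | CO and CT |
|---|---|---|
| $0$ | $O(r\log 2r)$ | polytime |
| at most $\varepsilon_0(r)$ | $O(r\log^2 2r)$ | polytime |
| $\omega(r^{-1/2})$ | can be $r^{\omega(1)}$ | not polytime under ETH |
| at least $r^{-1/2+\delta}$ | can be $2^{\Omega(r^\delta)}$ | NP-hard and #P-hard, respectively |

*Table 1: Cost of removing the error from a train of rank $r$.*

## Proofs

### High-Level Ideas

The proof of Theorem 1 has three steps. First, we bound the exact rank. A nonsingular 0/1 matrix has determinant at least one in absolute value. If it is close to a matrix of much lower rank, too many of its singular values are small for this to hold.

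Second, we find an exact rational train. We maintain a hypothesis $H$ and improve it at points where it differs from $f$. Once $H$ is Boolean, every entry of $T-H$ is near $0$ or near $\pm1$. This gap lets us find a disagreement in one sweep, without accumulating error along the train.

Third, we make the cores ternary. At each position, the subfunctions of $f$ generate a lattice. We choose a short list of small lattice vectors whose signed subset sums contain all sufficiently small lattice vectors. Each list is built around actual subfunctions, which prevents coefficients from growing between positions.

For Theorems 2 and 3, we show that a train of rank $r$ can test about $K\log r$ linear equations at once, with error below $K/\sqrt r$.

### Proof of Theorem 1

Throughout this subsection, $\lambda=\lceil\log 2r\rceil$.

**Bounding the exact rank.**

**Lemma 1.** Let $M$ be a 0/1 matrix, and let $\tilde M$ be a real matrix of rank at most $r$ whose entries differ from those of $M$ by at most $\varepsilon_0(r)$. Then $\operatorname{rank}M<8r\lambda$.

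*Proof.* Put $N=8r\lambda$ and $\varepsilon=\varepsilon_0(r)$, so that $\varepsilon^2=1/(8N)$. Suppose that $\operatorname{rank}M\ge N$. Restrict both matrices to $N$ rows and $N$ columns on which $M$ is nonsingular, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of the restricted $M$.

Each $\sigma_j$ is at most $\|M\|_F\le N$. By the Eckart–Young theorem,
$$\sum_{j>r}\sigma_j^2\le\|M-\tilde M\|_F^2\le\varepsilon^2N^2.$$
The determinant is a nonzero integer. The inequality of arithmetic and geometric means therefore gives
$$1\le(\det M)^2\le N^{2r}\left(\frac{\varepsilon^2N^2}{N-r}\right)^{N-r}.$$
Since $N-r\ge N/2$, the fraction is at most $2\varepsilon^2N=1/4$. Thus $1\le N^{2r}2^{-N}$, or $N\le2r\log N$. However,
$$\log N=2+\log 2r+\log\lambda\le2\lambda+1<4\lambda,$$
so $2r\log N<N$, a contradiction. ∎

Applying Lemma 1 to each unfolding proves part 1.

**Finding an exact rational train.** The following lemma locates a large entry of a train whose entries have a gap. Its proof can be viewed as an algorithmic form of the rank bound for perturbed identity matrices.

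**Lemma 2.** A deterministic polytime algorithm takes a rational train $Z$ of rank at most $s$ and returns an assignment $a^*$ with the following guarantee. Suppose that $0\le\alpha<\beta$, that $2s\alpha^2\le\beta^2$, and that every entry of $Z$ has absolute value at most $\alpha$ or at least $\beta$. If some entry has absolute value at least $\beta$, then $|Z(a^*)|\ge\beta$.

*Proof.* Call an assignment $a$ *large* if $|Z(a)|\ge\beta$, and assume that one exists. For a prefix $p$, let $u(p)$ be the product of the matrices that $p$ selects from the cores. This is a row vector of dimension at most $s$. For each suffix $y$, the value $Z(py)$ is a linear function of $u(p)$.

We maintain a set of fewer than $2s$ prefixes of equal length, one of which extends to a large assignment. Initially, it contains only the empty prefix. At each position, we extend every member by both $0$ and $1$. We then delete members as follows until fewer than $2s$ remain.

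Take members $p_1,\dots,p_{2s}$. The space
$$W=\Big\{c\in\mathbb Q^{2s}:\sum_l c_l\,u(p_l)=0\Big\}$$
has dimension at least $s$. Let $\Pi$ be the orthogonal projection onto $W$. Its trace is at least $s$, so $\Pi_{jj}\ge1/2$ for some $j$. We delete $p_j$.

To justify the deletion, let $c\in W$ be the $j$-th column of $\Pi$. Since $\Pi$ is symmetric and idempotent, $\sum_l c_l^2=c_j$. Hence
$$\sum_{l\ne j}c_l^2=c_j-c_j^2\le c_j^2.$$
Suppose that $p_jy$ is large but no other $p_ly$ is. From $\sum_l c_lZ(p_ly)=0$ and the Cauchy–Schwarz inequality, we obtain
$$c_j\beta\le\alpha\sum_{l\ne j}|c_l|\le c_j\alpha\sqrt{2s-1}<c_j\beta,$$
which is impossible. So the deletion preserves the invariant.

At the end, we return the remaining assignment that maximizes $|Z|$. Each $u(p)$ is a product of at most $n$ input matrices, and $\Pi$ is obtained from these vectors by rational linear algebra. The running time is therefore polynomial. The algorithm does not need to know $\alpha$ or $\beta$. ∎

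**Lemma 3.** Given a rational train $T$ as in Theorem 1, we can decide in polytime whether $f=0$. If $f\ne0$, we can find in polytime, for each $0\le i\le n$, sets $P_i$ of prefixes and $S_i$ of suffixes such that $F_i=f[P_i,S_i]$ is nonsingular and its order equals the rank of the $i$-th unfolding of $f$.

*Proof.* Put $\alpha=\varepsilon_0(r)$ and $\beta=1-\alpha\ge7/8$. Lemma 2 applied to $T$ returns a model of $f$ if one exists. Assume that it does. Initialize $P_i$ and $S_i$ to contain only the corresponding prefix and suffix of this model, so that every $F_i$ is $(1)$.

We keep each $F_i$ nonsingular, which ensures $|P_i|\le R$. The current hypothesis $H$ is the train with cores
$$H_i(b)=f[P_{i-1}b,S_i]\,F_i^{-1},$$
where $P_{i-1}b$ is obtained by appending the bit $b$ to each member of $P_{i-1}$. By Cramer's rule, every core entry is a ratio of determinants of 0/1 matrices of order at most $R$. Part 1 shows that $H$ has polynomial size.

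*Finding a disagreement.* First apply Lemma 2 to $H\circ H-H$. The guarantee, with the lower threshold equal to zero, yields a nonzero entry if there is one. At such an entry $H(a)\notin\{0,1\}$, so $H(a)\ne f(a)$.

If there is no such entry, $H$ is Boolean. Then $|T(a)-H(a)|$ is at most $\alpha$ where $H$ and $f$ agree, and at least $\beta$ where they disagree. The train $T-H$ has rank at most $s=9r\lambda$, and
$$2s\alpha^2=\tfrac{18}{64}<\tfrac{49}{64}\le\beta^2.$$
Thus Lemma 2 returns a disagreement if one exists. If $H$ and $f$ agree on the returned assignment, then $H=f$ and we stop.

*Using a disagreement.* Suppose that $H(a)\ne f(a)$. Write $a_{>i}$ for the suffix of $a$ after position $i$, and define
$$w_0=(1),\qquad w_i=w_{i-1}H_i(a_i),\qquad g_i=w_i\,f[P_i,a_{>i}].$$
Then $g_0=f(a)$ and $g_n=H(a)$, so $g_{i-1}\ne g_i$ for some $i$. We have
$$g_{i-1}-g_i=w_{i-1}\Big(f[P_{i-1}a_i,a_{>i}]-f[P_{i-1}a_i,S_i]\,F_i^{-1}f[P_i,a_{>i}]\Big).$$
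The vector in parentheses therefore has a nonzero coordinate, indexed by some $p\in P_{i-1}$. This coordinate is the Schur complement of $F_i$ in the matrix obtained by adding the row $pa_i$ and the column $a_{>i}$. We add them to $P_i$ and $S_i$, and $F_i$ stays nonsingular. The case $i=n$ cannot occur, because the last unfolding has only one column. Thus $P_0,S_0,P_n,S_n$ never change.

There are at most $nR$ such updates. On termination $H=f$, so the $i$-th unfolding has rank at most $|P_i|$. Nonsingularity of $F_i$ gives equality. ∎

**Making the cores ternary.**

**Lemma 4.** Let $f\ne0$ be Boolean and $R=\rho(f)$. Then $f$ has a ternary train of rank at most $4R\log 2R$. Given sets $P_i,S_i$ as in Lemma 3 and the ability to evaluate $f$, this train can be constructed in time polynomial in $n$ and $R$.

*Proof.* The case $n=1$ is immediate, so assume $n\ge2$. Sets $P_i,S_i$ with the stated property exist for every nonzero $f$. Write $R_i=|P_i|$.

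For a prefix $p$ of length $i$, let $f_p$ be the subfunction $y\mapsto f(py)$. Let $V_i$ be the rational span of these subfunctions and $\Lambda_i$ their integer span. We store a member of $V_i$ by its values on $S_i$. Since $F_i$ is nonsingular and $\dim V_i=R_i$, this identifies $V_i$ with $\mathbb Q^{R_i}$. Subfunctions become 0/1 vectors, and $\Lambda_i$ becomes a full-rank sublattice of $\mathbb Z^{R_i}$.

Define the cofactor map $\partial_b:V_{i-1}\to V_i$ by $(\partial_bg)(y)=g(by)$. On stored row vectors, it is multiplication by $F_{i-1}^{-1}f[P_{i-1}b,S_i]$. We have
$$\Lambda_i=\partial_0\Lambda_{i-1}+\partial_1\Lambda_{i-1}.$$
We can therefore compute the Hermite normal forms of these lattices successively. Their entries remain of polynomial bit length: $\Lambda_i$ contains the rows of $F_i$, so its index in $\mathbb Z^{R_i}$ is at most $R^{R/2}$ by Hadamard's inequality. Hermite and Smith normal forms, with their transformation matrices, are computable in polytime (Kannan and Bachem 1979).

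We will construct lists of functions $G_0=(f),G_1,\dots,G_n=(1)$ such that both cofactors of every member of $G_{i-1}$ are ternary combinations of the members of $G_i$. Let $A_i(b)$ be the matrix of coefficients for $\partial_b$. Then
$$f(a)=\partial_{a_n}\cdots\partial_{a_1}f=A_1(a_1)\cdots A_n(a_n),$$
so we obtain a ternary train of rank $\max_i|G_i|$.

*Step 1: bases of subfunctions.* Put $B_0=(f)$. Given a basis $B_{i-1}$ of $V_{i-1}$ consisting of subfunctions, its cofactors are subfunctions that span $V_i$. Choose a basis $B_i$ among them. While one of these cofactors has a coordinate of absolute value greater than $2$ in the basis $B_i$, exchange it for the corresponding basis vector. Each exchange more than doubles $|\det B_i|$, an integer between $1$ and $R^{R/2}$. The process thus stops after $O(R\log 2R)$ exchanges.

Let $\|g\|_i$ be the largest absolute value of a coordinate of $g$ in the basis $B_i$. We have achieved
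$$\|\partial_bg\|_i\le2\qquad(g\in B_{i-1},\ b\in\{0,1\}).\tag{1}$$

*Step 2: the remaining lattice points.* Let $\mathbb ZB_i$ be the integer span of $B_i$. The group $\Gamma_i=\Lambda_i/\mathbb ZB_i$ has order at most $|\det B_i|\le R^{R/2}$. Using the Smith normal form, write it as a direct sum of cyclic groups with generators $h_l$ of orders $d_l\ge2$.

For each $l$ and each $0\le j<\lceil\log d_l\rceil$, choose a representative $g\in\Lambda_i$ of $2^jh_l$ with $\|g\|_i\le1/2$. This is done by subtracting the nearest integer from each coordinate. Let $C_i$ be the list of these representatives. By binary expansion, every element of $\Gamma_i$ is represented by a subset sum of $C_i$, and this subset is computable. Moreover,
$$|C_i|=\sum_l\lceil\log d_l\rceil\le2\log|\Gamma_i|\le R\log R.$$

*Step 3: the lists.* Let $L=2^J$ be the least power of two that is at least $R\log 2R$. Then
$$L\ge R,\qquad L\ge|C_i|,\qquad L<2R\log 2R,\qquad J\le1+2\log R,$$
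where the last bound uses $\log 2R\le R$. For $1\le i\le n-2$, let $G_i$ consist of $C_i$ and, for each $g\in B_i$, the $J$ vectors $2^jg$ with $0\le j<J$ and two copies of $Lg$. Hence
$$|G_i|\le R\log R+(J+2)R\le3R\log 2R.$$

We claim that every $w\in\Lambda_i$ with $\|w\|_i\le2L$ is a ternary combination of $G_i$. Subtract the subset sum of $C_i$ that represents the class of $w$ in $\Gamma_i$. The result lies in $\mathbb ZB_i$ and has norm at most $2L+L/2<3L$. Its coordinates are therefore integers of absolute value at most $3L-1$. Each such absolute value is a subset sum of $1,2,\dots,2^{J-1},L,L$. This proves the claim.

For $0\le i\le n-2$, every member $g$ of $G_i$ lies in $\Lambda_i$, and the absolute values of its coordinates in $B_i$ sum to at most $L$. Indeed, the sum is at most $R/2$ for members of $C_i$ and at most $L$ for the others. By (1), $\partial_bg\in\Lambda_{i+1}$ satisfies $\|\partial_bg\|_{i+1}\le2L$. The claim now supplies the cores $A_1,\dots,A_{n-2}$.

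*Step 4: the last two cores.* Let $G_{n-1}$ consist of $L$ copies of each of the literals $x_n$ and $\neg x_n$. Members of $B_{n-2}$ are 0/1-valued, so members of $G_{n-2}$ take integer values of absolute value at most $L$. Their cofactors are consequently ternary combinations of $G_{n-1}$. Finally, the cofactors of a literal are the constants $0$ and $1$, which gives $A_n$. The rank is at most $\max\{3R\log 2R,\,2L\}\le4R\log 2R$. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1. If $f=0$, the zero train of rank one suffices, and Lemma 3 detects this case. Otherwise, Lemma 4 gives part 2, and Lemmas 3 and 4 together give part 3. ∎

### Proof of Theorem 2

Both lower bounds use the following construction.

**Lemma 5.** Let $p\in\{2,3\}$, let $q=p^\ell$, and let $Ex=v$ be a system of at most $K\ell$ linear equations over $\mathbb F_p$ in $n$ variables. Let $f$ indicate its solutions in $\{0,1\}^n$. In time polynomial in $n$, $K$ and $q$, we can construct a rational train $T$ of rank at most $q^2$ such that
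$$0\le T(a)-f(a)\le(K-1)/q\quad\text{for every }a.$$

*Proof.* Pad the system with trivial equations, and identify $\mathbb F_p^{K\ell}$ linearly with the polynomials of degree less than $K$ over $\mathbb F_q$. The vector $Ea-v$ corresponds to a polynomial
$$\varphi_a=\psi_0+\sum_{i=1}^n a_i\psi_i,$$
where $\psi_0,\dots,\psi_n$ do not depend on $a$.

For a fixed $t\in\mathbb F_q$, a 0/1 train of rank at most $q$ tests whether $\varphi_a(t)=0$ by storing the running sum in $\mathbb F_q$. Let $T$ be the average of these $q$ trains. If $f(a)=1$, then $\varphi_a=0$ and $T(a)=1$. Otherwise, $\varphi_a$ has at most $K-1$ roots, so $0\le T(a)\le(K-1)/q$. ∎

*Proof of Theorem 2.* Write $r=q^2$ with $q=2^\ell$, and put $m=K\ell$ and $n=6m$. For large $r$, we have $m>18$.

We first choose $E\in\mathbb F_2^{m\times n}$ in which every $2m$ columns have rank greater than $2m/3$. Take $E$ uniformly at random and let $d=\lfloor2m/3\rfloor$. There are at most $2^{m(m-d)}$ subspaces of dimension $d$. A fixed set of $2m$ columns lies in a given one with probability $2^{-2m(m-d)}$. The probability that some set of $2m$ columns fails is thus at most $2^{6m-m^2/3}<1$.

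Let $f$ indicate $Ea=0$. Lemma 5 gives a train of rank at most $r$ and error at most $K/q\le\varepsilon(r)$. Since $\varepsilon$ is nonincreasing, this train belongs to $\mathrm{TT}^\varepsilon_<$. Its size is $r^{O(1)}$ because $K\le q$.

Now partition the variables into sets $X$ and $Y$, each of size at least $n/3=2m$. The column spaces of the corresponding submatrices $E_X$ and $E_Y$ intersect in a space $U$ of dimension at least $m/3$. An assignment is a model exactly when $E_Xa_X=E_Ya_Y$, and this common value then lies in $U$. Apart from zero rows and columns, the matrix of $f$ across the partition is therefore block diagonal, with $|U|$ all-one blocks of equal size. Its rank is
$$|U|\ge2^{m/3}=r^{K/6}.$$
Applying this to the middle cut of any variable order proves the bound for exact trains.

For DNNF, we use a theorem of Bova et al. (2016). If $f$ has a DNNF of size $S$, then its models are the union of $O(S)$ rectangles, each over a partition with at least $n/3$ variables on both sides. Any such rectangle lies in a single block, so it covers at most a $2^{-m/3}$ fraction of the models. Hence $S=\Omega(r^{K/6})$.

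Finally, $K\to\infty$ and $\mathrm{TT}_<\subseteq\mathrm{TT}^\varepsilon_<$, so $\mathrm{TT}^\varepsilon_<$ is more succinct. ∎

### Proof of Theorem 3

An instance of 1-in-3-SAT consists of $m$ triples of literals and requires exactly one true literal in each triple. Deciding it is NP-complete (Schaefer 1978), and counting its solutions is #P-complete (Creignou and Hermann 1996). Under ETH, there is a constant $c>0$ such that it cannot be decided in time $O(2^{cm})$. This follows from the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the standard reduction from 3-SAT, which uses a constant number of triples per clause.

The number of true literals in a triple lies in $\{0,1,2,3\}$, so it equals $1$ exactly when it is congruent to $1$ modulo $3$. An instance is therefore a system of $m$ linear equations over $\mathbb F_3$ in at most $3m$ Boolean variables. We apply Lemma 5 with $p=3$.

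**NP-hardness and #P-hardness.** Take $K=m$, and let $q$ be a sufficiently large power of three with $q^{2\delta}\ge m$. We can choose $q$ polynomial in $m$. The error is at most
$$m/q\le(q^2)^{-1/2+\delta}\le\varepsilon(q^2).$$
We thus obtain in polytime a $\mathrm{TT}^\varepsilon_<$ representation whose models are exactly the solutions of the instance.

**Hardness under ETH.** Suppose that CO can be decided in polytime. Fix $K$, and take $\ell=\lceil m/K\rceil$. Since $q\,\varepsilon(q^2)\to\infty$, we have $(K-1)/q\le\varepsilon(q^2)$ for all large $m$. Constructing the train and deciding CO takes time
$$(mKq)^{O(1)}=2^{O(m/K)}\,(mK)^{O(1)},$$
where the hidden constants do not depend on $K$. A sufficiently large $K$ contradicts ETH. ∎

## Discussion

Our results determine the exponent of the critical error but leave a factor of order $\sqrt{\log r}$ open. In particular, we do not know whether error $O(r^{-1/2})$ forces polynomial exact rank. The logarithm arises in Lemma 1, where the largest $r$ singular values may contribute $2^{\Theta(r\log r)}$ to the determinant. We also do not know whether the logarithmic loss in Corollary 2 is necessary.

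Onaka et al. note that conjunction multiplies the ranks of its operands. Rational trains can be minimized afterwards, but the result need not be ternary. Corollary 2 allows compression after every operation while staying inside $\mathrm{TT}_<$. Theorem 1 also allows the intermediate result to be approximate: if its entrywise error is at most $\varepsilon_0$ of its rank, it can be made exact again before the next operation. The algorithm assumes this error bound and does not verify it. We have not optimized its polynomial running time.

Lemma 1 concerns a single cut, so it also applies to tree tensor networks. If a network of width $r$ is within $\varepsilon_0(r)$ of a nonzero Boolean function, then every cut rank of that function is below $8r\lceil\log 2r\rceil$. By Proposition 3.1 of de Colnet and Szeider (2026), an exact network of that width exists on the same tree. We have proved the algorithmic and ternary statements only for trains.

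## Conclusion

We studied tensor trains that approximate a Boolean function in every entry. Up to error $\varepsilon_0(r)=\Theta(1/\sqrt{r\log 2r})$, rational approximate trains are polytime equivalent to exact ternary trains and occupy the same place in the knowledge compilation map. At error $\omega(r^{-1/2})$, they are strictly more succinct and, under ETH, lose polytime consistency checking. Closing the remaining logarithmic gap is left for future work.
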